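\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}
\setlist{nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{model}[theorem]{Model}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\ii}{\mathrm i}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\re}{Re}

\title{Tractable Phase Retrieval with Heavy Tails and Adversarial Corruption\\ from a Constant Number of Diffraction Patterns}
\author{Claude}
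\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Phase retrieval asks for a signal $x\in\C^n$ given intensities $y_i=|a_i^*x|^2+\zeta_i$. For Gaussian $a_i$, Das and Batra recently gave a polynomial-time algorithm that tolerates heavy-tailed noise and a constant fraction of adversarially corrupted samples. They left open the case of coded diffraction patterns. In the usual coded diffraction model the masks lie in the plane of the object, and stable recovery needs $\Omega(\log n)$ patterns even without an adversary. We prove that the logarithm disappears when the masks are placed at different distances behind the object. With high probability, a \emph{constant} number of patterns, each taken through one random phase mask, allows \emph{every} signal to be recovered in time $O(n\log^2n)$ per bit of accuracy, after an adversary has rewritten a constant fraction of the intensities and of the masks. The recovery is stable under heavy-tailed noise of unknown mean and scale. We also treat a single oversampled pattern taken through two masks. The main step shows that these designs, which have $O(n)$ rows and can be applied in time $O(n\log n)$, have nearly Gaussian empirical marginals in all directions simultaneously. It rests on a deterministic fact: few vectors are spiky in many incoherent bases at once.
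\end{abstract}

\section{Introduction}
\textbf{Phase retrieval.} Let $A\in\C^{m\times n}$ have rows $a_1^*,\dots,a_m^*$. We observe
\begin{equation}\label{eq:model}
y_i=|a_i^*x|^2+\zeta_i,\qquad i=1,\dots,m,
\end{equation}
where $\zeta_i$ is noise, and we seek $z$ with small $\dist(z,x):=\min_\theta\|z-e^{\ii\theta}x\|$. Most of the theory takes $A$ to be Gaussian. In imaging, $A$ is built from lenses, free-space propagation and masks, and $n$ is so large that a dense matrix could not be stored.

\textbf{History of coded diffraction.} The standard structured model records $L$ patterns $|\sqrt n\,FD_lx|^2$, where $F$ is the unitary discrete Fourier transform and each $D_l$ is a random diagonal mask. Cand\`es, Li and Soltanolkotabi \cite{CLS} recovered a fixed signal from $L=O(\log^4n)$ patterns. Gross, Krahmer and Kueng \cite{GKK} reduced this to $O(\log^2n)$, and Huang and Li \cite{HL} reached $O(\log n)$. The last logarithm cannot be removed: it is needed just to tell the point sources $e_1,\dots,e_n$ apart stably (see \cite{GKK} and Appendix~\ref{app:lower}).

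\textbf{Sensing designs.} We change the position of the masks. A \emph{random mask} is a diagonal matrix with independent entries $d$ satisfying $|d|=1$ and $\E d=\E d^2=0$. Uniform phases qualify, and so do uniform fourth roots of unity. Throughout, $L:=m/n$.

\begin{model}\label{mod:dist}
\textbf{(One mask per pattern, at $L$ distances.)} The signal lives on the grid $\mathbb Z_q^\nu$, with $\nu\in\{1,2\}$ and $n=q^\nu$. Let $Q=F^*\diag(e^{-2\pi\ii|k|^2/q})_{k\in\mathbb Z_q^\nu}F$ be the periodic Fresnel propagator. For independent random masks $D_1,\dots,D_L$, the matrix $A$ consists of the blocks
\[A_l=\sqrt n\,FD_lQ^l,\qquad l=1,\dots,L.\]
\end{model}
Thus the wave travels $l$ units of distance before it meets the $l$-th mask. Replacing $Q$ by the identity gives back the standard model.

\begin{model}\label{mod:single}
\textbf{(One pattern, two masks.)} Let $E:\C^n\to\C^m$ be zero padding. For independent $m\times m$ random masks $D,D'$, let $A=\sqrt m\,FDFD'FE$.
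\end{model}
Up to a unitary change of the signal, this is the three-layer cascade proposed and studied numerically by Hu, Tachella, Unser and Dong \cite{HTUD}.

\textbf{Measurement error model.} Both the responses and the design may be corrupted.
\begin{model}\label{mod:adv}
\textbf{(Strong adversary.)} An adversary who knows the masks, the signal and the noise replaces at most $\epsilon m$ of the intensities \eqref{eq:model} by arbitrary numbers. In Model~\ref{mod:dist} it also replaces the records of at most $\epsilon L$ masks by arbitrary masks with unimodular entries. The learner receives the resulting intensities $\tilde y$ and masks. We write $\tilde A$ for the matrix these masks define.
\end{model}
The first kind of error describes dead or saturated pixels, and the second describes mislabelled exposures. For Model~\ref{mod:dist}, this also covers an adversary who rewrites individual pairs $(a_i,y_i)$; see Remark~\ref{rem:rows}.

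\textbf{Prior work on adversarial corruption and heavy-tailed noise.} For Gaussian designs, outliers in the responses were treated in \cite{ZCL,DR}, among other works. Buna and Rebeschini \cite{BR} allowed heavy tails together with corruption of both $a_i$ and $y_i$. Das and Batra \cite{DB} made that setting tractable. They obtain error $O(\sigma\sqrt\epsilon/\|x\|)$ for noise of variance $\sigma^2$, using $\tilde O(n)$ samples and time $\tilde O(n^3)$, provided $\epsilon$ is small in terms of a known bound on the noise-to-signal ratio. They name coded diffraction as a direction for future work. Das, Chatterjee and Batra \cite{DCB} reached time $\tilde O(n^2)$, the size of the input, for a family of Gaussian single-index models.

\textbf{Our results.} For Models~\ref{mod:dist} and~\ref{mod:single} we recover every signal from $m=O(n)$ intensities under the corruption of Model~\ref{mod:adv}. The algorithm uses $O(n\log^2n)$ operations per bit of accuracy and $O(n)$ memory. The tolerated $\epsilon$ is an absolute constant, and no information about the noise or about $\|x\|$ is required. To our knowledge, the literature contains no stable recovery guarantee for all signals from $O(n)$ diffraction intensities, even without outliers. Our constants are very large, so the result determines orders of growth and does not give a practical number of patterns.

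\section{Techniques}
\textbf{The obstacle.} The robust mean and PCA subroutines of \cite{BR,DB,DCB} are analyzed for independent samples. Here all the rows of a pattern share one mask. The adversary also acts after seeing the masks, so we must control $Ah$ for all directions $h$ together.

Suppose the field that reaches the masks has height $R$ on a fraction $R^{-2}$ of the $m$ mask pixels. It sees only $m/R^2$ random phases, so concentration gives a failure probability of about $\exp(-m/R^2)$. There are about $\exp((m/R^2)\log R)$ possible supports, and the union bound fails. Propagation does not remove the spikes. A Gaussian beam, for instance, stays narrow at all $L$ distances.

\subsection{Our technical contribution}
\textbf{Few fields are spiky at many distances.} We show that, after a small Euclidean perturbation, the spikes of height $R$ can be described by one of only $\exp(mR^{-2.1})$ vectors, simultaneously at all heights (Lemma~\ref{lem:entropy}). The proof draws the signal at random from a finite set and conditions on a short description of it. The part of the spikes that remains unpredictable is nearly uncorrelated between different distances. Since all $L$ fields come from the same signal, that part must carry little energy. This saving makes the union bound work.

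\begin{theorem}
\textbf{(Informal; see Theorem~\ref{thm:gauss}.)} If $L=\mathrm{poly}(1/\delta)$, then with high probability, for all unit vectors $h_1,h_2,h_3$, the empirical law of $(a_i^*h_1,a_i^*h_2,a_i^*h_3)$ is within Wasserstein distance $\delta$ of its Gaussian counterpart.
\end{theorem}

\textbf{Repeating the spectral step.} The algorithms of \cite{BR,DB} use a spectral step once and then run gradient descent. We apply a spectral step to the current residuals again and again, starting from zero, after clipping the residuals at empirical quantiles. The Gaussian approximation is uniform, so every step can reuse the same data. An unknown noise mean cancels because $A^*A=mI$ holds exactly.

\begin{theorem}
\textbf{(Informal; see Theorem~\ref{thm:main}.)} Let $\epsilon$ be below an absolute constant and $L=\mathrm{poly}(1/\epsilon)$. For independent noise with a common unknown mean and $p$-th central moment at most $\sigma^p$, Algorithm~\ref{alg} converges linearly to error
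\[\dist(z,x)=O\big(\sigma\epsilon^{1-1/p}\log(1/\epsilon)/\|x\|\big).\]
\end{theorem}
For $p=2$ this is the rate of \cite{DB} with an extra factor $\log(1/\epsilon)$. Under their fourth-moment assumption we may also take $p=4$, which improves the power of $\epsilon$ to $3/4$.

\textbf{Comparison with prior techniques.} The closest result is due to Cherapanamjeri and Nelson \cite{CN}. They prove a uniform Gaussian approximation for $O(\delta^{-2}\log^5(n/\delta))$ Hadamard blocks with Gaussian diagonals. We borrow their idea of exposing the random diagonal in decreasing order of the magnitude of the input. Our short descriptions come from Maurey's empirical method \cite{Pis}, as in the work of Rudelson and Vershynin \cite{RV}. Conditioning to remove correlations is familiar from correlation rounding \cite{RT}. Lemma~\ref{lem:entropy} is the new ingredient, and it is what removes the dependence on $n$. The algorithm combines singular value projection \cite{JMD}, in a bias-corrected form as in \cite{SH}, with quantile truncation in the spirit of \cite{ZCL}.

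\textbf{Roadmap of the paper.} Section~\ref{sec:prelim} lists the tools we quote. Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:gauss} gives the Gaussian approximation. Their proofs are in Appendices~\ref{app:alg} and~\ref{app:gauss}.

\section{Preliminaries}\label{sec:prelim}
\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\op$ for the operator norm. The average of the entries of $v$ is $\av(v)$. Norms with a numerical subscript, and inner products in angle brackets, are \emph{normalized}:
\[\|v\|_p=(\av|v|^p)^{1/p},\qquad\langle v,w\rangle=\av(v\bar w).\]
Scalar functions and products act on vectors entrywise. We put $\clip_R(t)=\max(-R,\min(t,R))$. The letters $C,c$ denote positive absolute constants that may change from line to line. Running times count arithmetic operations.

\subsection{Concentration and decoupling}
\begin{theorem}\label{thm:tal}
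\textbf{(Talagrand; see \cite[Theorem 2.1.13]{Tao}.)} Let $d_1,\dots,d_m$ be independent complex random variables with $|d_j|\le1$. If $f:\C^m\to\mathbb R$ is convex and $\kappa$-Lipschitz, then $\Pr(|f(d)-\E f(d)|\ge t)\le Ce^{-ct^2/\kappa^2}$.
\end{theorem}
It suffices for $f$ to be convex and $\kappa$-Lipschitz on the unit polydisc, since $\inf_{d'}(f(d')+\kappa\|d-d'\|)$ then extends it to $\C^m$.

\begin{theorem}\label{thm:dec}
\textbf{(Decoupling \cite[Theorem 1]{PM}.)} Let $X_1,\dots,X_m$ be independent, let $(X'_j)$ be an independent copy, and let $f_{jk}$ take values in a Banach space. For all $t>0$,
\[\Pr\Big(\Big\|\sum_{j\ne k}f_{jk}(X_j,X_k)\Big\|\ge t\Big)\le C\Pr\Big(C\Big\|\sum_{j\ne k}f_{jk}(X_j,X'_k)\Big\|\ge t\Big).\]
\end{theorem}

\section{Robust Phase Retrieval from a constant number of patterns}\label{sec:alg}
We state the main theorem and then the lemmas that lead to it.

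\begin{theorem}\label{thm:main}
There are absolute constants $\epsilon_0,C_1,C_2>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $\epsilon^{-C_1}\le L\le n^{1/30}$, and draw $A$ from Model~\ref{mod:dist} or~\ref{mod:single}. With probability at least $1-2\exp(-m^{0.07})$, the masks are such that the following holds for all $x\in\C^n$, all $\mu\in\mathbb R$ and all adversaries of Model~\ref{mod:adv}.

Algorithm~\ref{alg} with $P$ iterations takes $O(Pm\log^2n)$ operations and $O(m)$ memory, and its output satisfies
\begin{equation}\label{eq:main}
\|z_Pz_P^*-xx^*\|_\op\le2^{-P}\|x\|^2+C_2\mathcal E,\qquad
\dist(z_P,x)\le2^{1-P}\|x\|+\frac{2C_2\mathcal E}{\|x\|}\quad(x\neq0),
\end{equation}
in each of these cases.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Arbitrary noise.} If $|\zeta_i-\mu|\le\lambda$ for all but $2\epsilon m$ indices, then \eqref{eq:main} holds with $\mathcal E=\lambda$, with probability at least $1-Pn^{-5}$ over the algorithm's coins.
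\item \textbf{Heavy-tailed noise.} Suppose that, given $A$ and $x$, the $\zeta_i$ are independent with $\E\zeta_i=\mu$ and $\E|\zeta_i-\mu|^p\le\sigma^p$ for some $p>1$. Then \eqref{eq:main} holds with $\mathcal E=\sigma\epsilon^{1-1/p}\ln(1/\epsilon)$, with probability at least $1-Pn^{-5}-e^{-n}$ over the noise and the coins.
\end{enumerate}
\end{theorem}
Without noise, case (a) applies with $\lambda=0$, and the iterates converge to the signal itself. Taking $\epsilon=\epsilon_0$ allows $L$ to be an absolute constant.

\begin{remark}\label{rem:rows}
The adversary of \cite{BR,DB} rewrites $\epsilon m$ pairs $(a_i,y_i)$ individually. For Model~\ref{mod:dist} this reduces to Model~\ref{mod:adv} with $2\epsilon$ in place of $\epsilon$. Row $k$ of $A_lQ^{-l}$ is $(\sqrt nF_{kj}(D_l)_{jj})_j$, so every clean row reveals the mask of its pattern. Assign to each pattern the unimodular mask revealed by more than half of its rows, or the identity if there is none. At most $2\epsilon L$ patterns receive a wrong mask.
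\end{remark}

\subsection{Robust spectral iteration}
The randomness of the masks enters only through the following property. Let $g$ be a standard complex Gaussian vector, with $\E gg^*=I_n$.

\begin{definition}
A matrix $A\in\C^{m\times n}$ is \emph{$\delta$-Gaussian} if $A^*A=mI$ and
\[\big|\av f(Ah_1,Ah_2,Ah_3)-\E f(g^*h_1,g^*h_2,g^*h_3)\big|\le\delta\]
for all $h_1,h_2,h_3$ in the unit ball and all $1$-Lipschitz $f:\C^3\to\mathbb R$.
\end{definition}

For $r\in\mathbb R^m$ define
\[\G(r)=\tfrac1mA^*\diag(r)A-\av(r)I,\]
and define $\tilde\G$ in the same way from $\tilde A$. For a unit vector $h$ we have $h^*\G(r)h=\av[r(|Ah|^2-1)]$. Hence $\|\G(r)\|_\op\le2\|r\|_\infty$. Both $\G$ and $\tilde\G$ vanish on constant vectors.

\begin{algorithm}[ht]
\caption{Robust spectral iteration.}\label{alg}
\textbf{Inputs:} $\tilde y$, the reported masks, the corruption level $\epsilon$, the number of iterations $P$.\\
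\textbf{Output:} $z_P\in\C^n$.
\begin{algorithmic}[1]
\State Set $z_0=0$, $k=\lfloor8\epsilon m\rfloor$ and $k'=\lceil3\log_2n\rceil+1$.
\For{$t=0,\dots,P-1$}
\State \textbf{Residuals:} $r=\tilde y-|\tilde Az_t|^2$, with order statistics $r_{(1)}\le\dots\le r_{(m)}$.
\State \textbf{Truncation:} project each entry of $r$ onto $[r_{(k+1)},r_{(m-k)}]$ to obtain $\bar r$.
\State \textbf{PCA:} let $M=z_tz_t^*+\tilde\G(\bar r)$. Apply $M^{k'}$ to a fresh uniformly random unit vector and normalize the result to obtain $v$ (take $v=0$ if the result is zero).
\State \textbf{Scaling:} $z_{t+1}=\sqrt{\max(v^*Mv,0)}\;v$.
\EndFor
\end{algorithmic}
\end{algorithm}

The matrix $M$ is never formed. Fast Fourier transforms apply it in $O(m\log n)$ operations. In the next three lemmas, $\epsilon\le\epsilon_0$, the matrix $A$ is $\epsilon^2$-Gaussian, and
\[\Lambda=\ln(1/\epsilon),\qquad\psi(s)=\min(|s|^2,\Lambda).\]
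The first lemma plays the role of the stability condition from robust PCA \cite{DKPP} that is discussed in \cite{DB}.

\begin{lemma}\label{lem:stab}
\textbf{(Stability.)} For every unit vector $h$:
\begin{enumerate}[label=(\roman*)]
\item $\av(|Ah|^2-\psi(Ah))\le2\epsilon$, and $|Ah|^2\ne\psi(Ah)$ in at most $2\epsilon m$ coordinates;
\item $\|\G(\psi(Ah))-hh^*\|_\op\le C\epsilon\Lambda$.
\end{enumerate}
Moreover, $\|\G(r)\|_\op\le C\epsilon\Lambda\|r\|_\infty$ whenever $r$ has at most $24\epsilon m$ nonzero entries.
\end{lemma}

\begin{lemma}\label{lem:step}
\textbf{(One iteration.)} Suppose $|\zeta_i-\mu|\le\lambda$ for all but $2\epsilon m$ indices, and put $\xi_i=(\zeta_i-\mu)\mathbf 1\{|\zeta_i-\mu|\le\lambda\}$. Whatever the value of $z_t$, the matrix $M$ of Algorithm~\ref{alg} satisfies
\[\|M-xx^*\|_\op\le C\epsilon\Lambda^2\|z_tz_t^*-xx^*\|_\op+C\epsilon\Lambda\lambda+\|\G(\xi)\|_\op.\]
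\end{lemma}

\begin{lemma}\label{lem:noise}
\textbf{(Heavy tails.)} In case (b) of Theorem~\ref{thm:main}, let $\lambda=\sigma\epsilon^{-1/p}$ and $L\ge\epsilon^{-3}$. With probability at least $1-e^{-n}$, the hypothesis of Lemma~\ref{lem:step} holds and $\|\G(\xi)\|_\op\le C\epsilon\Lambda\lambda$.
\end{lemma}

Appendix~\ref{app:alg} proves these lemmas and combines them with the next section to obtain Theorem~\ref{thm:main}.

\section{Gaussian approximation in every direction}\label{sec:gauss}
Both designs have the following form. Let $m=JN$, and let $V$ be the $m\times n$ matrix with blocks $V_1,\dots,V_J\in\C^{N\times n}$, where $V_l^*V_l=NI$. Let $U$ be an $N\times N$ unitary matrix whose entries all have modulus $N^{-1/2}$. For independent random masks $D_l$, let $A$ have the blocks
\begin{equation}\label{eq:general}
A_l=UD_lV_l,\qquad l=1,\dots,J.
\end{equation}
The vector $Vh$ is the field arriving at the masks, and $\|Vh\|_2=\|h\|$. Note that $N\ge n$, so $J\le L$. Let $\Pi=VV^*/m$ be the orthogonal projection onto the range of $V$, and write
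\[\Pi=\tfrac1LI+W.\]

\begin{definition}
For $K\ge1$, the matrix $V$ is \emph{$K$-incoherent} if $\|\sqrt m\,We_j\|_4\le K$ for every $j$, that is, if $m\sum_i|W_{ij}|^4\le K^4$.
\end{definition}

\begin{theorem}\label{thm:gauss}
There is an absolute constant $C_3$ with the following property. Let $V$ be $K$-incoherent, let $0<\delta<1$, and suppose $(C_3K/\delta)^{C_3}\le L\le n^{1/30}$. Then the matrix \eqref{eq:general} is $\delta$-Gaussian with probability at least $1-\exp(-m^{0.07})$.
\end{theorem}

\begin{lemma}\label{lem:inc}
\textbf{(The two designs.)} In Model~\ref{mod:dist}, the blocks $V_l=\sqrt nQ^l$ form a $\sqrt2$-incoherent matrix. In Model~\ref{mod:single}, $V=\sqrt mFD'FE$ is $C$-incoherent with probability at least $1-Cm^2e^{-cm^{1/4}}$.
\end{lemma}

\begin{remark}
A $\delta$-Gaussian matrix satisfies $\big|\|Ah\|_1-\frac{\sqrt\pi}2\|h\|\big|\le\delta\|h\|$ for all $h$. So for fixed $\delta$, both designs embed $\ell_2^n$ almost isometrically into complex $\ell_1^{O(n)}$ in time $O(n\log n)$.
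\end{remark}

\subsection{Spikes have short descriptions}
The following deterministic lemma is the core of the paper.

\begin{lemma}\label{lem:entropy}
\textbf{(Short descriptions.)} There is an absolute constant $C_4$ with the following property. Let $V$ be $K$-incoherent, $R\ge(C_4K)^{40}$, $L\ge R$ and $m\ge R^{10}$. Put $R_0=R$ and $R_{b+1}=R_b^{1.1}$, and let $B$ be the least index with $R_B\ge m^{0.4}$.

Every finite nonempty subset $\N$ of the unit ball of $\C^n$ has a subset $\N'$ with $|\N'|\ge|\N|/2$ on which there are maps $s_0,\dots,s_B:\N'\to\C^m$ satisfying, with $s_{B+1}=0$:
\begin{enumerate}[label=(\roman*)]
\item $\|Vh-s_0(h)\|_2\le R^{-1/20}$;
\item $\|s_0(h)-s_b(h)\|_\infty\le2R_{b-1}$ for $1\le b\le B+1$;
\item for $1\le b\le B$, the tuple $(s_b,\dots,s_B)$ takes at most $\exp(mR_b^{-2.1})$ values.
\end{enumerate}
\end{lemma}
What matters is that the exponent $2.1$ exceeds $2$. Applying the lemma repeatedly divides a net of the unit ball into at most $m$ classes. Within each class, (iii) pays for a union bound at height $R_b$. Appendix~\ref{app:gauss} gives the details.

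\section{Conclusion}
Placing the masks at different distances reduces the number of patterns needed for stable phase retrieval from order $\log n$ to a constant. At that sample size, heavy tails and adversarial corruption can be handled for all signals in nearly linear time. Several questions remain. Our proof gives $\delta=O(L^{-1/9000})$, whereas the experiments of \cite{HTUD} suggest that very small oversampling already works for typical signals. We do not know whether one mask can be reused at all $L$ distances. We also do not know whether the factor $\log(1/\epsilon)$ can be removed at the same running time.

\appendix
\section{Other related work}
\textbf{Structured phase retrieval.} Recent work on the standard coded diffraction model studies stability and optimization landscapes \cite{CJWX} and Gauss--Newton iterations \cite{HW}. Specially designed masks determine all signals from $O(\log n)$ patterns \cite{BCM}. The analysis of random convolutions in \cite{QZEW} needs at least $n\,\mathrm{polylog}\,n$ measurements. At constant oversampling, \cite{DuB} proves asymptotic universality of certain iterations for a random signal. A modulator placed downstream of the object is used in coherent modulation imaging \cite{CMI}, and \cite{HBGUD} studies single-shot coded diffraction.

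\textbf{Structured embeddings.} Indyk \cite{Ind} used mutually incoherent bases to spread out vectors when embedding $\ell_2$ into $\ell_1$. Double circulant matrices imitate Gaussian matrices in several respects, up to logarithmic factors \cite{DMS}.

\section{Masks in the object plane need logarithmically many patterns}\label{app:lower}
This is a pigeonhole version of the point-source obstruction in \cite{GKK}.
\begin{claim}
Let $n\ge2$ and $A_l=\sqrt nFD_l$ for $l\le L$, where the $D_l$ are arbitrary diagonal matrices with entries of modulus at most $1$. Suppose a decoder achieves $\dist(z,x)\le\kappa\|\zeta\|_\infty$ for all unit $x$ and all $\zeta$, where $\kappa\ge1$. Then $L\ge\ln n/\ln(\sqrt2\kappa)$.
\end{claim}
\begin{proof}
Pattern $l$ of $e_j$ is constant, with value $|(D_l)_{jj}|^2\in[0,1]$. Let $k=\lceil n^{1/L}\rceil-1\ge n^{1/L}/2$, and divide $[0,1]^L$ into $k^L<n$ equal cubes. Two signals $e_j\ne e_{j'}$ fall in the same cube, so their intensities differ by at most $2n^{-1/L}$. Noise of size $n^{-1/L}$ makes the two data sets equal. Hence $\sqrt2=\dist(e_j,e_{j'})\le2\kappa n^{-1/L}$.
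\end{proof}

\section{Analysis of the robust spectral iteration}\label{app:alg}
\subsection{Proof of Lemma~\ref{lem:stab}}
For a unit vector $h$, the variable $Y=|g^*h|^2$ is exponential with mean $1$. Hence $\E\psi(g^*h)=1-\epsilon$. Since $\psi$ is $2\sqrt\Lambda$-Lipschitz and $\av|Ah|^2=1$,
\[\av(|Ah|^2-\psi(Ah))\le\epsilon+2\sqrt\Lambda\,\epsilon^2\le2\epsilon.\]
The function $\psi(s)-\min(|s|^2,\Lambda-1)$ is nonnegative and $2\sqrt\Lambda$-Lipschitz. It equals $1$ when $|s|^2\ge\Lambda$, and its Gaussian mean is $(e-1)\epsilon$. Its average over $Ah$ is therefore at most $2\epsilon$, which completes (i).

For (ii), let $h'$ be a unit vector. Each of the following steps has error at most $C\epsilon\Lambda$:
\begin{align*}
h'^*\G(\psi(Ah))h'&\approx\av[\psi(Ah)(\psi(Ah')-1)]\\
&\approx\E[\psi(g^*h)(\psi(g^*h')-1)]\approx\E[\psi(g^*h)(|g^*h'|^2-1)].
\end{align*}
The first uses (i). The second uses that the function being averaged is $C\Lambda^{3/2}$-Lipschitz. The third uses $\E(Y-\Lambda)_+=\epsilon$. Now $\E[|g^*h'|^2-1\mid g^*h]=|h^*h'|^2(Y-1)$. So the last expectation equals
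\[|h^*h'|^2\,\E[\min(Y,\Lambda)(Y-1)]=|h^*h'|^2\big(1-\epsilon(\Lambda+1)\big),\]
and (ii) follows.

Finally, let $r$ be supported on a set $S$ with $|S|\le24\epsilon m$. By (i),
\[|h^*\G(r)h|\le\|r\|_\infty\av[\mathbf 1_S(|Ah|^2+1)]\le\|r\|_\infty\big(24\epsilon(\Lambda+1)+2\epsilon\big).\tag*{$\square$}\]

\subsection{Proof of Lemma~\ref{lem:step}}
Let $H=xx^*-z_tz_t^*$ and $\rho=\|H\|_\op$. The matrix $H$ has at most one positive and at most one negative eigenvalue. So $H=\alpha h_1h_1^*-\beta h_2h_2^*$ for unit vectors $h_1,h_2$ and some $\alpha,\beta\in[0,\rho]$. It follows that $|Ax|^2-|Az_t|^2=\alpha|Ah_1|^2-\beta|Ah_2|^2$. Define
\[r^\circ=\mu\mathbf 1+\xi+\alpha\psi(Ah_1)-\beta\psi(Ah_2),\qquad\tau=\lambda+\Lambda\rho.\]
All entries of $r^\circ$ lie in $[\mu-\tau,\mu+\tau]$. By Lemma~\ref{lem:stab}(ii),
\begin{equation}\label{eq:ideal}
\|\G(r^\circ)-H\|_\op\le\|\G(\xi)\|_\op+C\epsilon\Lambda\rho.
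\end{equation}

The residual $r$ agrees with $r^\circ$ except at corrupted intensities (at most $\epsilon m$), rows with a wrong mask (at most $\epsilon m$), large noise values (at most $2\epsilon m$), and coordinates where $\psi$ truncates $Ah_1$ or $Ah_2$ (at most $4\epsilon m$). There are at most $k=\lfloor8\epsilon m\rfloor$ exceptions in all. Hence $r_{(k+1)}$ and $r_{(m-k)}$ lie in $[\mu-\tau,\mu+\tau]$, and so does every entry of $\bar r$. Truncation changes at most $2k$ entries of $r$. Thus $\bar r-r^\circ$ has at most $24\epsilon m$ nonzero entries, each of size at most $2\tau$. Lemma~\ref{lem:stab} gives
\[\|\G(\bar r)-\G(r^\circ)\|_\op\le C\epsilon\Lambda\tau.\]

It remains to pass from $\G$ to $\tilde\G$. Both vanish on constants, so we may replace $\bar r$ by $\bar r-\mu\mathbf 1$. The blocks $A_l$ and $\tilde A_l$ of Model~\ref{mod:dist} are $\sqrt n$ times unitary matrices. Each wrong mask therefore changes the result by at most $2\tau/L$, and $\|\tilde\G(\bar r)-\G(\bar r)\|_\op\le2\epsilon\tau$. Since $M-xx^*=\tilde\G(\bar r)-H$, adding these two bounds to \eqref{eq:ideal} proves the lemma.\qed

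\subsection{Proof of Lemma~\ref{lem:noise}}
We may assume $\sigma>0$. Markov's inequality gives $\Pr(|\zeta_i-\mu|>\lambda)\le\epsilon$. By the Chernoff bound, more than $2\epsilon m$ of these events occur with probability at most $e^{-\epsilon m/3}$. Also $|\E\xi_i|\le\sigma^p/\lambda^{p-1}=\epsilon\lambda$, so $\|\G(\E\xi)\|_\op\le2\epsilon\lambda$.

Let $\xi'=\xi-\E\xi$, so that $\|\xi'\|_\infty\le2\lambda$. For unit $h$, Lemma~\ref{lem:stab}(i) shows that $h^*\G(\xi')h$ is within $4\epsilon\lambda$ of
\[X_h=\av[\xi'(\psi(Ah)-1)].\]
The map $h\mapsto X_h$ is $4\lambda\sqrt\Lambda$-Lipschitz. Hoeffding's inequality gives $\Pr(|X_h|>\epsilon\Lambda\lambda)\le2e^{-\epsilon^2m/8}$. Take a union bound over an $\epsilon$-net of the sphere with at most $(3/\epsilon)^{2n}$ points. This gives $\sup_h|X_h|\le C\epsilon\Lambda\lambda$. Since $m\ge\epsilon^{-3}n$ and $\epsilon$ is small, the total failure probability is at most $e^{-n}$.\qed

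\subsection{Proof of Theorem~\ref{thm:main}}
Apply Lemma~\ref{lem:inc} and Theorem~\ref{thm:gauss} with $\delta=\epsilon^2$. In Model~\ref{mod:single}, first condition on $D'$. For large $C_1$, the matrix $A$ is $\epsilon^2$-Gaussian with the stated probability. This event does not involve the signal, the noise or the adversary.

Let $\rho_t=\|z_tz_t^*-xx^*\|_\op$, so $\rho_0=\|x\|^2$. By Lemma~\ref{lem:power}, with probability at least $1-Pn^{-5}$ every iteration satisfies $\rho_{t+1}\le4\|M-xx^*\|_\op$. Since $\epsilon\Lambda^2\to0$ as $\epsilon\to0$, Lemma~\ref{lem:step} with $\epsilon_0$ small gives
\[\rho_{t+1}\le\tfrac12\rho_t+C\big(\epsilon\Lambda\lambda+\|\G(\xi)\|_\op\big).\]
In case (a) the bracket is at most $3\lambda$. In case (b) it is at most $C\sigma\epsilon^{1-1/p}\Lambda$, on the event of Lemma~\ref{lem:noise}. Iterating gives the first bound in \eqref{eq:main}, and Lemma~\ref{lem:dist} gives the second. An iteration consists of one sort and $O(\log n)$ products with $\tilde A$ or $\tilde A^*$, which gives the bounds on time and memory.\qed

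\section{Proof of the Gaussian approximation}\label{app:gauss}
Throughout this appendix $R$ exceeds a large absolute constant. Sums over $b$ of a fixed nonzero power of $R_b$, with or without a logarithmic factor, are then at most twice their largest term. The minimality of $B$ gives
\begin{equation}\label{eq:top}
R_B<m^{0.44},\qquad R_{B+1}<m^{0.484}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:entropy}}
Draw $h$ uniformly from $\N$ and put $v=Vh$. Then $\Pi v=v$ and $\|v\|_2\le1$. All expectations in this proof are over $h$. The \emph{real coordinates} of a vector in $\C^m$ are its $2m$ real and imaginary parts.

\textbf{Step 1: Rounding.} Form $\tilde v$ from $v$ by treating each real coordinate $t$ as follows. Keep it if $|t|\le R$. Round it toward zero to an integer if $R<|t|\le R_B$. Set it to zero if $|t|>R_B$.

At most $m/R^2$ real coordinates are rounded. The set $S=\{i:|v_i|>R_B\}$ has at most $m^{0.2}$ elements. The norm of a Hermitian matrix is at most its largest absolute column sum. Incoherence and H\"older's inequality therefore give
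\[\|v\mathbf 1_S\|_2^2\le\|\Pi_{S,S}\|_\op\le\frac1L+\max_j\sum_{i\in S}|W_{ij}|\le\frac1L+|S|^{3/4}Km^{-1/4}\le\frac1L+Km^{-0.1}.\]
Hence
\begin{equation}\label{eq:round}
\|v-\tilde v\|_2^2\le3K/R.
\end{equation}

\textbf{Step 2: Layers.} Let $\phi_0=\clip_{R_0}$ and $\phi_b=\clip_{R_b}-\clip_{R_{b-1}}$ for $1\le b\le B$. Each $\phi_b$ is nondecreasing and $1$-Lipschitz. Apply $\phi_b$ to every real coordinate of $\tilde v$ and call the result $v_b$. Then $\tilde v=\sum_{b=0}^Bv_b$. The numbers $\phi_b(t)$ share the sign of $t$, so $\sum_b\|v_b\|_2^2\le1$.

For $b\ge1$ we have $|v_b|\le|v|\mathbf 1\{|v|>R_{b-1}\}$ entrywise. Therefore
\begin{equation}\label{eq:norms}
\|v_b\|_1\le R_{b-1}^{-1},\qquad\|v_b\|_{4/3}\le R_{b-1}^{-1/2}.
\end{equation}
At most $m/R_{b-1}^2$ real coordinates of $v_b$ are nonzero. Each lies in $\phi_b(\mathbb Z)$, a set of at most $3R_b$ numbers. Using $\sum_{j\le a}\binom{2m}j\le(2em/a)^a$, we see that $v_b$ takes at most
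\begin{equation}\label{eq:count1}
\exp\big(CmR_{b-1}^{-2}\ln R_{b-1}\big)
\end{equation}
values.

\textbf{Step 3: A short description of $Wv_b$.} Let $\mathcal A$ consist of $0$ and the $4m$ vectors $\pm\sqrt mWe_j$, $\pm\ii\sqrt mWe_j$. Each has $\|\cdot\|_4$-norm at most $K$. By \eqref{eq:norms}, $Wv_b$ lies in $\sqrt{2m}/R_{b-1}$ times the convex hull of $\mathcal A$.

Apply Lemma~\ref{lem:maurey} with $k=\lceil m/R_{b+1}^2\rceil$. It gives a vector $f_b=f_b(h)$, equal to $\sqrt{2m}/R_{b-1}$ times an average of $k$ elements of $\mathcal A$, such that
\begin{equation}\label{eq:sketch}
\|Wv_b-f_b\|_4\le CKR_{b+1}/R_{b-1}=CKR_{b-1}^{0.21}.
\end{equation}
By \eqref{eq:top}, $k\le2m/R_{b+1}^2$. The number of possible values of $f_b$ is at most
\begin{equation}\label{eq:count2}
\binom{4m+k}k\le\exp\big(CmR_{b+1}^{-2}\ln R_{b+1}\big).
\end{equation}

\textbf{Step 4: The maps $s_b$.} For $1\le b\le B$, let $\F_b$ be the $\sigma$-algebra generated by $(f_j)_{b\le j\le B}$ and $(v_j)_{b+2\le j\le B}$. These $\sigma$-algebras decrease as $b$ grows. By \eqref{eq:count1} and \eqref{eq:count2}, the logarithm of the number of atoms of $\F_b$ is at most
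\[C\sum_{j\ge b+1}mR_j^{-2}\ln R_j\le CmR_b^{-2.2}\ln R_b\le mR_b^{-2.1}.\]
Define
\[\hat v_b=\E[v_b\mid\F_b],\qquad s_b=\sum_{j=b}^B\hat v_j\quad(1\le b\le B),\qquad s_0=v_0+s_1.\]
The tuple $(s_b,\dots,s_B)$ is $\F_b$-measurable, which proves (iii). The real coordinates of $\hat v_j$ are bounded in absolute value by $R_j-R_{j-1}$. So those of $s_0-s_b=v_0+\sum_{1\le j<b}\hat v_j$ are bounded by $R_{b-1}$, which proves (ii).

\textbf{Step 5: The remainder is almost orthogonal to the range of $V$.} Put $w_b=v_b-\hat v_b$ and $w=\sum_{b=1}^Bw_b=\tilde v-s_0$. Let
\[\Sigma=\sum_{b=1}^B\E\|w_b\|_2^2\le\sum_{b=1}^B\E\|v_b\|_2^2\le1.\]
If $j\le b-2$, then $w_b$ is $\F_j$-measurable, while $\E[w_j\mid\F_j]=0$. Hence, for any fixed matrix $Z$, the vectors $Zw_b$ with even $b$ are orthogonal in mean square, and so are those with odd $b$. It follows that
\begin{equation}\label{eq:orth}
\E\|Zw\|_2^2\le2\sum_b\E\|Zw_b\|_2^2.
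\end{equation}
Both $W\hat v_b$ and $f_b$ are $\F_b$-measurable, so they are uncorrelated with $w_b$. H\"older's inequality, Jensen's inequality, \eqref{eq:norms} and \eqref{eq:sketch} now give
\[|\E\langle Ww_b,w_b\rangle|=|\E\langle Wv_b-f_b,w_b\rangle|\le CKR_{b-1}^{0.21}\cdot2R_{b-1}^{-1/2}\le CKR_{b-1}^{-1/4}.\]
We have $\|\Pi w_b\|_2^2=\frac1L\|w_b\|_2^2+\langle Ww_b,w_b\rangle$. Taking $Z=\Pi$ in \eqref{eq:orth} therefore yields
\begin{equation}\label{eq:proj}
\E\|\Pi w\|_2^2\le2/L+CKR^{-1/4}\le CKR^{-1/4}.
\end{equation}

\textbf{Step 6: The remainder is small.} Because $\phi_b$ is nondecreasing and $1$-Lipschitz,
\[(\phi_b(t)-\phi_b(t'))^2\le(\phi_b(t)-\phi_b(t'))(t-t').\]
Let $t$ be a real coordinate of $\tilde v$, and let $t'$ be a conditionally independent copy given $\F_b$. Taking expectations gives $\mathrm{Var}(\phi_b(t)\mid\F_b)\le\mathrm{Cov}(\phi_b(t),t\mid\F_b)$. Summing over the real coordinates gives $\E\|w_b\|_2^2\le\re\E\langle w_b,\tilde v\rangle$.

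Now sum over $b$. Use $\Pi v=v$, the bounds \eqref{eq:round} and \eqref{eq:proj}, and $\E\|w\|_2^2\le2\Sigma\le2$ from \eqref{eq:orth}:
\[\Sigma\le\re\E\langle\Pi w,v\rangle+\re\E\langle w,\tilde v-v\rangle\le\sqrt{CKR^{-1/4}}+\sqrt{6K/R}\le CKR^{-1/8}.\]
Consequently $\E\|v-s_0\|_2^2\le6K/R+4\Sigma\le CKR^{-1/8}$. For large $C_4$ this is at most $\frac12R^{-1/10}$. By Markov's inequality, at least half of the points of $\N$ satisfy (i). They form $\N'$.\qed

\subsection{Concentration for one layer}
Let $\mathbf U$ be block diagonal with $J$ copies of $U$, and let $d\in\C^m$ list all the mask entries. Then $Ah=\mathbf U(d\cdot Vh)$. For $u\in\C^m$, let $u^l\in\C^N$ be its $l$-th block, with $\|u^l\|_2$ normalized by $N$. Given $T\ge1$, define two vectors indexed by pairs $(l,k)$:
\[\alpha(u)=\exp\big(\ii T\re\mathbf U(d\cdot u)\big),\qquad\gamma(u)_{lk}=\exp\big(-T^2\|u^l\|_2^2/4\big).\]

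\begin{lemma}\label{lem:layer}
Fix $u,\beta\in\C^m$ with $\|u\|_2\le2$, $\|u\|_\infty\le H$ and $\|\beta\|_\infty\le1$. Let $X=\re\av[\beta(\alpha(u)-\gamma(u))]$. For all $t>0$,
\[\Pr\big(X>CT^3H/\sqrt N+t\big)\le C\exp\big(-cmt^2/(T^4H^2)\big).\]
\end{lemma}
\begin{proof}
Entry $(l,k)$ of $\re\mathbf U(d\cdot u)$ is a sum of the independent variables $\re(U_{kj}d_{lj}u^l_j)$. Since $\E d_{lj}=\E d_{lj}^2=0$, each has mean zero and variance $|u^l_j|^2/(2N)$. Its modulus is at most $|u^l_j|/\sqrt N$. Compare characteristic functions with those of Gaussians of the same variances, one factor at a time. Taylor's formula gives
\[|\E\alpha(u)_{lk}-\gamma(u)_{lk}|\le CT^3N^{-3/2}\sum_j|u^l_j|^3\le CT^3HN^{-1/2}\|u^l\|_2^2.\]
Averaging shows that $\E X\le CT^3H/\sqrt N$.

The function $s\mapsto\re(\beta_ie^{\ii T\re s})+T^2|s|^2/2$ is convex on $\C$. Hence $f(d)=X+\frac{T^2}2\|\mathbf U(d\cdot u)\|_2^2$ is convex in $d$. On the polydisc,
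\[|f(d)-f(d')|\le(T+2T^2)\|(d-d')\cdot u\|_2\le3T^2Hm^{-1/2}\|d-d'\|.\]
For unimodular $d$ the added term equals the constant $T^2\|u\|_2^2/2$. Theorem~\ref{thm:tal} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}
Clearly $A^*A=mI$. Put
\[R=L^{1/3},\qquad\eta=R^{-1/100},\qquad T=\eta^{-1/2}.\]
For large $C_3$ the hypotheses of Lemma~\ref{lem:entropy} hold and $\eta\le1/5$. Let $\N$ be an $\eta$-net of the unit ball with $|\N|\le(3/\eta)^{2n}$. Since $m=nR^3$, we have $|\N|\le\exp(mR^{-2.1})$.

Apply Lemma~\ref{lem:entropy} to $\N$, then to the points that remain, and so on. This divides $\N$ into at most $1+\log_2|\N|\le m$ classes, each with its own maps $s_b$. None of these objects depends on the masks $D_l$.

\textbf{Step 1: Layers with disjoint supports.} Fix $h\in\N$. For $b=B,B-1,\dots,1$, let $I_b$ be the set of coordinates outside $I_{b+1}\cup\dots\cup I_B$ at which $|s_b|>R_{b-1}/\eta$. Let $I_0$ contain the remaining coordinates. Put $u_b=s_b\mathbf 1_{I_b}$ and $u=\sum_{b=0}^Bu_b$.

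On $I_b$ we have $|s_{b+1}|\le R_b/\eta$. Property (ii) gives $|s_b-s_{b+1}|\le4R_b$. Hence
\[\|u_b\|_\infty\le H_b:=2R_b/\eta.\]
On $I_b$ with $b\ge1$, property (ii) also gives $|s_0-u|\le2R_{b-1}\le2\eta|u|$. On $I_0$ we have $s_0=u$. Thus $\|s_0-u\|_2\le2\eta\|u\|_2$. Together with (i), this yields
\begin{equation}\label{eq:close}
\|u\|_2\le2,\qquad\|Vh-u\|_2\le5\eta.
\end{equation}
As $h$ ranges over $\N$, the tuple $(u_b,\dots,u_B)$ takes at most $m\exp(mR_b^{-2.1})$ values. For $b\ge1$ this follows from (iii), and for $b=0$ from the bound on $|\N|$.

\textbf{Step 2: Exposing one layer at a time.} We have $\alpha(u)=\prod_b\alpha(u_b)$ by linearity, and $\gamma(u)=\prod_b\gamma(u_b)$ because the supports are disjoint. Therefore
\[\alpha(u)-\gamma(u)=\sum_{b=0}^B\Big(\prod_{j>b}\alpha(u_j)\Big)\big(\alpha(u_b)-\gamma(u_b)\big)\prod_{j<b}\gamma(u_j).\]
The last product is constant on each block and lies in $[0,1]$. Every complex number $\Delta$ satisfies $|\Delta|\le\sqrt2\max_{\omega^4=1}\re(\omega\Delta)$. Let $\Omega$ be the set of $4^J$ vectors that are equal to a fourth root of unity on each block and constant there. Then
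\begin{equation}\label{eq:hybrid}
|\av\alpha(u)-\av\gamma(u)|\le\sqrt2\sum_{b=0}^B\max_{\omega\in\Omega}X_{b,\omega},\qquad
X_{b,\omega}=\re\av\Big[\omega\prod_{j>b}\alpha(u_j)\,\big(\alpha(u_b)-\gamma(u_b)\big)\Big].
\end{equation}
The variable $X_{b,\omega}$ depends on $h$ only through $(u_b,\dots,u_B)$.

Fix such a tuple and fix $\omega$. Condition on the mask entries outside the support of $u_b$. This fixes $\beta=\omega\prod_{j>b}\alpha(u_j)$ and leaves the law of $\alpha(u_b)$ unchanged. Apply Lemma~\ref{lem:layer} with $t=R_b^{-0.01}$. Since $T^4H_b^2=4R_b^2\eta^{-4}\le4R_b^{2.04}$,
\[\Pr\big(X_{b,\omega}>CT^3H_b/\sqrt n+R_b^{-0.01}\big)\le C\exp\big(-cmR_b^{-2.06}\big).\]
By \eqref{eq:top}, $mR_b^{-2.1}\ge m^{0.076}$, whereas $J\le L\le m^{1/31}$. So the number of choices of the tuple and of $\omega$ is at most $m4^J\exp(mR_b^{-2.1})\le\exp(2mR_b^{-2.1})$. As $R$ is large, a union bound over these choices and over $b$ fails with probability at most
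\[\sum_{b=0}^BC\exp\big(2mR_b^{-2.1}-cmR_b^{-2.06}\big)\le(B+1)\exp(-m^{0.076})\le\exp(-m^{0.07}).\]

Assume from now on that it succeeds. We have $R_B<m^{0.44}\le n^{0.46}$ and $n\ge R^{90}$. Thus the right side of \eqref{eq:hybrid} is at most
\[C\eta^{-5/2}R_B/\sqrt n+CR^{-0.01}\le C\eta\]
for every $h\in\N$. Both $\av\alpha(\cdot)$ and $\av\gamma(\cdot)$ are $T$-Lipschitz for $\|\cdot\|_2$. By \eqref{eq:close} and the net property, $|\av\alpha(Vh)-\av\gamma(Vh)|\le CT\eta=C/T$ on the whole unit ball. Every block of $Vh$ has normalized norm $\|h\|$. Rescaling $h$, we conclude that
\begin{equation}\label{eq:cf}
\big|\av e^{\ii\re Ah}-e^{-\|h\|^2/4}\big|\le C/T\qquad\text{whenever }\|h\|\le T.
\end{equation}

\textbf{Step 3: From characteristic functions to Lipschitz functions.} Fix $h_1,h_2,h_3$ in the unit ball. Let $\mathsf P$ be the empirical law of $(Ah_1,Ah_2,Ah_3)$ and $\mathsf P'$ the law of $(g^*h_1,g^*h_2,g^*h_3)$, both on $\C^3=\mathbb R^6$. Both have second moment at most $3$. Their characteristic functions at $\theta\in\C^3$ are the two terms of \eqref{eq:cf} with $h=\sum_j\bar\theta_jh_j$. Using the trivial bound $2$ when $\sqrt3|\theta|>T$, we get
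\[|\hat{\mathsf P}(\theta)-\hat{\mathsf P}'(\theta)|\le C(1+|\theta|)/T\qquad\text{for all }\theta.\]

Let $f$ be $1$-Lipschitz with $f(0)=0$, and let $\kappa\ge1$. The function $f_1(s)=\clip_{(2\kappa-|s|)_+}(f(s))$ is $1$-Lipschitz and vanishes for $|s|\ge2\kappa$. It satisfies $|f-f_1|\le|s|\mathbf 1\{|s|>\kappa\}$. So replacing $f$ by $f_1$ changes each integral by at most $3/\kappa$. Let $f_2$ be the convolution of $f_1$ with the Gaussian law of covariance $\kappa^{-2}I_6$. Then $|f_1-f_2|\le\sqrt6/\kappa$. Since $\int|f_1|\le C\kappa^7$, Fourier inversion gives
\[\Big|\int f_2\,d(\mathsf P-\mathsf P')\Big|\le C\kappa^7\int_{\mathbb R^6}\frac{1+|\theta|}T\,e^{-|\theta|^2/(2\kappa^2)}\,d\theta\le\frac{C\kappa^{14}}T.\]
With $\kappa=T^{1/15}$, the total error is at most $CT^{-1/15}=CL^{-1/9000}$. This is at most $\delta$ for large $C_3$.\qed

\subsection{Proof of Lemma~\ref{lem:inc}}
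\textbf{Model~\ref{mod:dist}.} Block $(l,l')$ of $\Pi$ is $Q^{l-l'}/L$, so $W$ consists of the off-diagonal blocks of $\Pi$. For integers $t\ne0$ and $j$, expand the square and sum first over pairs with a given difference $a$:
\[\Big|\sum_{k\in\mathbb Z_q}e^{2\pi\ii(jk-tk^2)/q}\Big|^2\le q\cdot\#\{a\in\mathbb Z_q:2ta=0\}\le2|t|q.\]
Each entry of $Q^t$ is $1/n$ times a product of $\nu\le2$ such sums. So for $0<|t|<L$ its squared modulus is at most $4L^2/n$. The columns of $Q^t$ are unit vectors, which gives $\sum_i|(Q^t)_{ij}|^4\le4L^2/n$. Therefore
\[m\sum_i|W_{ij}|^4\le nL\cdot L\cdot L^{-4}\cdot4L^2/n=4.\]

\textbf{Model~\ref{mod:single}.} The matrix $Z=FEE^*F^*-I/L$ has zero diagonal and norm at most $1$, and $W=FD'ZD'^*F^*$. Let $d'$ be the diagonal of $D'$ and let $\chi=\sqrt mF^*e_j$, a unimodular vector. Then
\[\sqrt mWe_j=\sum_{a\ne k}d'_a\overline{d'_k}\,Z_{ak}\chi_kFe_a.\]
By Theorem~\ref{thm:dec} it suffices to bound $\|F(d'\cdot u)\|_4$, where $u=Z(\overline{d''}\cdot\chi)$ and $d''$ is an independent copy of $d'$.

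We have $\|u\|_2\le1$. The rows of $Z$ have norm at most $1$, so Hoeffding's inequality gives $\|u\|_\infty\le m^{1/8}$ except with probability $Cme^{-cm^{1/4}}$. Fix such a $u$. Every entry of $F(d'\cdot u)$ has fourth absolute moment at most $2\|u\|_2^4$, so $\E\|F(d'\cdot u)\|_4\le2$. This norm is a convex function of $d'$ with Lipschitz constant at most $m^{-1/4}\|u\|_\infty\le m^{-1/8}$. By Theorem~\ref{thm:tal} it is less than $3$ except with probability $Ce^{-cm^{1/4}}$. A union bound over $j$ completes the proof.\qed

\section{Necessary lemmas}
These three facts are standard. We prove them in the form used above.

\begin{lemma}\label{lem:maurey}
\textbf{(Maurey \cite{Pis}.)} Let $\mathcal A\subset\C^m$ be finite, with $\|a\|_4\le K$ for all $a\in\mathcal A$. Every point of its convex hull is within $\|\cdot\|_4$-distance $3K/\sqrt k$ of an average of $k$ elements of $\mathcal A$, with repetitions allowed.
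\end{lemma}
\begin{proof}
Write the point as $\E Y$ with $Y\in\mathcal A$, and take independent copies $Y_1,\dots,Y_k$. Expanding the fourth power in each coordinate gives
\[\E\Big\|\frac1k\sum_jY_j-\E Y\Big\|_4^4\le\frac3{k^2}\E\|Y-\E Y\|_4^4\le\frac{48K^4}{k^2}.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:power}
Let $M$ be Hermitian and $\Delta=\|M-xx^*\|_\op$. With probability at least $1-n^{-5}$, the PCA and scaling steps of Algorithm~\ref{alg} return $z$ with $\|zz^*-xx^*\|_\op\le4\Delta$.
\end{lemma}
\begin{proof}
If $\|x\|^2\le3\Delta$, then $zz^*$ and $xx^*$ are positive semidefinite with norms at most $4\Delta$, and the claim follows. Otherwise the top eigenvalue of $M$ satisfies $\lambda_1>2\Delta$, and the others lie in $[-\Delta,\Delta]$. Let $v_1$ be the top eigenvector and $\theta=\Delta/\lambda_1\le1/2$.

The squared overlap of the random start with $v_1$ has law $\mathrm{Beta}(1,n-1)$. So the overlap is at least $n^{-3}$ with probability at least $1-n^{-5}$. In that case $\tan\angle(v,v_1)\le n^3\theta^{k'}\le\theta$. It follows that $\|vv^*-v_1v_1^*\|_\op\le\theta$ and $0\le\lambda_1-v^*Mv\le2\lambda_1\theta^2\le\Delta$. Hence $\|zz^*-\lambda_1v_1v_1^*\|_\op\le2\Delta$. Finally, $\|\lambda_1v_1v_1^*-M\|_\op\le\Delta$ and $\|M-xx^*\|_\op=\Delta$.
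\end{proof}

\begin{lemma}\label{lem:dist}
For all $x,z\in\C^n$, we have $\|x\|\dist(z,x)\le2\|zz^*-xx^*\|_\op$.
\end{lemma}
\begin{proof}
Rotate $z$ so that $z^*x\ge0$, and put $a=z-x$ and $b=z+x$. Then $a^*b$ is real, $\|b\|\ge\|x\|$, and $2(zz^*-xx^*)=ab^*+ba^*$. We may assume $a,b\ne0$. Choose $\pm$ to be the sign of $a^*b$. Then $\|b\|a\pm\|a\|b$ is an eigenvector of $ab^*+ba^*$ with eigenvalue $a^*b\pm\|a\|\|b\|$. This eigenvalue has modulus at least $\|a\|\|b\|\ge\dist(z,x)\|x\|$.
\end{proof}
\end{document}
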